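# THE SECANT CONDITION BEYOND CASCADES: A PASSIVITY PRINCIPLE FOR GENERAL KINETICS AND AN APPLICATION TO NETWORKS WITH ONE INHIBITOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study systems $\dot x=f(x)$, without delays, in which every variable damps itself and the gains $\partial_kf_j/|\partial_jf_j|$ are bounded throughout a convex state space. No special form is assumed for $f$. The velocity of each variable is shown to split, up to a term of bounded energy, into passive responses to the velocities of its regulators. This extends the diagonal stability test of Arcak and Sontag to all such kinetics.

The main application is to an arbitrarily wired activating network of $n$ species, whose gain matrix has spectral radius less than one, and in which one species also acts as an inhibitor. All precompact solutions converge to a unique equilibrium if the loop gain is less than $\sec^N(\pi/N)$, where $N=n$ if the inhibitor has a single regulator and $N=n+1$ in general. In the first case, for $n\geq3$, the constant is optimal. A MAPK cascade with double phosphorylation is treated as an example.

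## 1 Introduction

Two kinds of conditions for stability of inhibitory feedback are compared at the end of Sontag's paper on Cauchy gains [11]. The small-gain condition asks for a loop gain below one. It is global, tolerates delays, and needs very little information about the rate laws. The secant condition [13, 14] allows the larger gain $\sec^n(\pi/n)$, which equals $8$ for three stages. In its original form it concerns a linear ring without delays.

The small-gain condition was later extended to monotone systems with any wiring [1]. The global versions of the secant condition known to us require special wiring or special rate laws. In this note we remove both requirements for networks in which all inhibition comes from one species. Such a network may contain branches, reversible steps and positive loops, and the regulators of a species may combine nonlinearly. In exchange, we exclude delays and require the gain bounds at all states, not only at steady states.

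### 1.1 Networks and Gains

A *network* consists of species $1,\ldots,n$ and a finite set of links. Each link $\ell$ goes from a species $s(\ell)$ to a different species, and carries a real gain $\gamma_\ell\neq0$. It is *activating* if $\gamma_\ell>0$ and *inhibitory* if $\gamma_\ell<0$. There is at most one link of each sign from $k$ to $j$, and we write $\gamma^+_{jk}$ and $-\gamma^-_{jk}$ for their gains (zero if the link is absent). The set of links entering $j$ is $\mathrm{In}(j)$.

**Definition 1.1** Let $\mathcal X\subseteq\mathbb R^n$ be convex, and let $f$ be a $\mathcal C^1$ vector field on a neighborhood of $\mathcal X$. We say that $f$ *conforms* to the network if, for all $x\in\mathcal X$ and all $k\neq j$,

$$\partial_jf_j(x)<0,\qquad -\gamma^-_{jk}\;\le\;\frac{\partial_kf_j(x)}{|\partial_jf_j(x)|}\;\le\;\gamma^+_{jk}.\tag{1}$$

A solution of $\dot x=f(x)$ is *precompact* if it stays in a compact subset of $\mathcal X$ for all $t\geq0$. □

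Where $f_j=0$, the ratio in (1) is the slope of the steady-state response of species $j$ to species $k$. For a stage with one input, its absolute value is the $H_\infty$ gain computed in [11, §5.2].

The mean value theorem gives the following consequence of (1). If $x,x'\in\mathcal X$ and $\delta=x'-x$, then

$$f_j(x)=f_j(x')\quad\Longrightarrow\quad \delta_j=\sum_{\ell\in\mathrm{In}(j)}\mu_\ell\,\gamma_\ell\,\delta_{s(\ell)}\quad\text{for some }\mu_\ell\in[0,1].\tag{2}$$

**Definition 1.2** A *single-inhibitor network* is one with $n\geq2$ in which every inhibitory link leaves species $n$, and the matrix $\Gamma=(\gamma^+_{jk})$ has spectral radius less than one. With $\beta_j=\gamma^-_{jn}$, its *loop gain* is

$$\lambda=\big[(I-\Gamma)^{-1}\beta\big]_n .$$

Activating links may also leave species $n$. □

For a ring, $\lambda$ is the product of the absolute gains. In general it is the quantity produced by the Cauchy gain argument. Indeed, $f_j$ vanishes at the points of the omega-limit set of a precompact solution where $x_j$ is largest or smallest. By (2), the vector $A$ of asymptotic amplitudes then satisfies $A\le\Gamma A+\beta A_n$, so $\lambda<1$ forces $A=0$.

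That argument uses (2) only on the level $f_j=0$. Section 2 uses it on every level and integrates the results. Section 3 derives a convergence test for networks with arbitrary signs. Section 4 contains the main result, which replaces $\lambda<1$ by

$$\lambda<\sec^N(\pi/N),$$

with $N=n$ if only one link enters the inhibitor and $N=n+1$ otherwise. It also gives bounds that depend only on the lengths of the feedback loops. Section 5 discusses examples.

The closest earlier work is that of Arcak and Sontag. They proved a global secant criterion for a class of nonlinear rings [2], and a test indexed by links for networks of the form

$$\dot x_j=a_j(x_j)+b_j(x_j)\sum_{\ell\in\mathrm{In}(j)}h_\ell(x_{s(\ell)})\tag{3}$$

[3]. Their storage functions depend on the form (3), but need only sector conditions about an equilibrium. Recent generalizations of the secant condition treat systems connected in a ring or a cactus [5, 10, 16]. Cyclic and tridiagonal systems can also be studied through a Poincaré–Bendixson theorem [9, 15], which is not available for general wiring.

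The reading of the secant condition in terms of angles in $L^2$ is due to Sontag [12]. Passivity between time derivatives appears, for example, in [7]. Our integration over levels is in the spirit of the area inequalities of Zames and Falb [17], and the planar argument in Section 4 was suggested by the polygons of Dmitriev and Dynkin [6].

## 2 Splitting the Velocity

For a vector $w$ in a real inner product space, let

$$B(w):=\{e\mid \|e\|^2\le\langle e,w\rangle\}.$$

This is the closed ball with diameter $[0,w]$. In $L^2$, the relation $e\in B(w)$ is the inequality of output strict passivity, with input $w$, output $e$ and unit gain. We have $B(cw)=cB(w)$ for real $c$, and

$$\max_{e\in B(w)}\langle\xi,e\rangle=\tfrac12\big(\langle\xi,w\rangle+\|\xi\|\,\|w\|\big).\tag{4}$$

**Lemma 2.1** Suppose that $f$ conforms to a network, and let $x$ be a precompact solution. Then there is a constant $C$ with the following property. For every $T>0$ there are functions $e_\ell\in L^2[0,T]$ such that, for all $\ell$ and $j$,

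$$e_\ell\in B\big(\gamma_\ell\,\dot x_{s(\ell)}\big),\qquad \Big\|\dot x_j-\sum_{\ell\in\mathrm{In}(j)}e_\ell\Big\|\le C.\tag{5}$$

*Proof.* Fix $j$ and $T$. For $v\ne0$, an *excursion at level $v$* is a connected component $I$ of the set $\{t\in[0,T]\mid \dot x_j(t)/v>1\}$. For each species $k$, put

$$\Delta_k(I):=\operatorname{sgn}(v)\int_I\dot x_k\,dt .$$

In particular, $\Delta_j(I)>0$.

Let $\Lambda$ be the set of pairs $(t,v)$ with $v\neq0$ and $\dot x_j(t)/v>1$. Given a bounded Borel function $q$ on $\Lambda$ that is constant on each excursion, define

$$E_q(t):=\int_0^{\dot x_j(t)}q(t,v)\,dv .$$

By Fubini's theorem,

$$\langle E_q,\dot x_k\rangle=\int_{\mathbb R}\sum_I q(I)\,\Delta_k(I)\,dv,\tag{6}$$

where the sum is over the excursions at level $v$. The Cauchy–Schwarz inequality gives $E_q^2\le\dot x_j\,E_{q^2}$ at each time, so

$$\|E_q\|^2\le\int_{\mathbb R}\sum_I q(I)^2\,\Delta_j(I)\,dv.\tag{7}$$

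Call an excursion *inner* if it contains neither $0$ nor $T$. At both endpoints of an inner excursion we have $f_j(x(t))=v$. Hence (2) gives

$$0<\Delta_j(I)\le S(I):=\sum_{\ell\in\mathrm{In}(j)}\big(\gamma_\ell\Delta_{s(\ell)}(I)\big)^+,$$

where $a^+=\max\{a,0\}$. For $\ell\in\mathrm{In}(j)$, let

$$q_\ell(I):=\big(\gamma_\ell\Delta_{s(\ell)}(I)\big)^+/S(I)$$

on inner excursions, and $q_\ell:=0$ on the others. These functions are Borel, because the endpoints of the excursion through $(t,v)$ are semicontinuous on $\Lambda$. On every excursion,

$$q_\ell^2\,\Delta_j\le q_\ell\,\gamma_\ell\,\Delta_{s(\ell)}.$$

By (6) and (7), the function $e_\ell:=E_{q_\ell}$ satisfies $\|e_\ell\|^2\le\langle e_\ell,\gamma_\ell\dot x_{s(\ell)}\rangle$. This is the first assertion.

The remainder $\dot x_j-\sum e_\ell$ equals $E_q$, where $q$ is the indicator of the excursions that are not inner. There are at most two of these at each level. Let $D$ be the diameter of the range of $x_j$ on $[0,\infty)$, and let $W=\sup_{t\geq0}|\dot x_j(t)|$. Then $\Delta_j\le D$, and only levels with $|v|\le W$ occur. Thus (7) gives $\|E_q\|^2\le4DW$, independently of $T$. ∎

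The functions $e_\ell$ need not depend causally on the solution, and we do not construct a storage function.

## 3 A Sufficient Condition

**Definition 3.1** A network has *property (D)* if, in every Euclidean space, the relations

$$w_j=\sum_{\ell\in\mathrm{In}(j)}e_\ell,\qquad e_\ell\in B\big(\gamma_\ell\,w_{s(\ell)}\big)\tag{8}$$

have only the zero solution. □

**Remark 3.2** Property (D) is a linear matrix inequality. Let $M_{\ell\ell'}=\gamma_\ell$ if $\ell'\in\mathrm{In}(s(\ell))$, and $M_{\ell\ell'}=0$ otherwise. If $G$ is the Gram matrix of the $e_\ell$, then (8) says that $(M-I)G$ has a nonnegative diagonal. By [4], a matrix $A$ admits a positive diagonal $Q$ with $QA+A^\top Q\prec0$ if and only if $AG$ has a negative diagonal entry for every nonzero $G\succeq0$. So (D) is diagonal stability of $M-I$, the form of test used in [3] for the systems (3). We will not need this equivalence. □

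**Theorem 1** *Suppose that $f$ conforms on $\mathcal X$ to a network with property (D). Then:*

1. *$f$ has at most one zero in $\mathcal X$.*
2. *The Jacobian of $f$ is Hurwitz at every point of $\mathcal X$.*
3. *Every precompact solution converges to a zero of $f$.*

*In particular, if $\mathcal X$ is nonempty, compact and forward invariant, there is a globally asymptotically stable equilibrium in $\mathcal X$.*

*Proof.* If $f(x)=f(x')$, then (2) is a solution of (8) in $\mathbb R$ with $w_j=\delta_j$. So $x=x'$.

Next, suppose that $f'(x)w=\sigma w$ with $w\in\mathbb C^n$ and $\operatorname{Re}\sigma\geq0$. With $a_j=|\partial_jf_j(x)|$, this reads

$$w_j=\sum_{\ell\in\mathrm{In}(j)}\frac{\mu_\ell\,a_j}{\sigma+a_j}\,\gamma_\ell\,w_{s(\ell)}$$

for some $\mu_\ell\in[0,1]$. Each fraction lies in the disc $B(1)\subset\mathbb C$. So we have a solution of (8) in the plane, and $w=0$.

Finally, let $x$ be precompact. Take the functions of Lemma 2.1, and put $R_T^2=\sum_\ell\|e_\ell\|^2$. By (5),

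$$\|e_\ell\|^2\le\gamma_\ell\sum_{\ell'\in\mathrm{In}(s(\ell))}\langle e_\ell,e_{\ell'}\rangle+C|\gamma_\ell|R_T .$$

Suppose that $R_T\to\infty$ along some sequence. Along a subsequence, the Gram matrices of the vectors $e_\ell/R_T$ converge to a positive semidefinite matrix of trace one. Vectors with this Gram matrix form a nonzero solution of (8), contrary to (D).

Thus $R_T$ is bounded, and (5) gives $\dot x\in L^2[0,\infty)$. Since $\dot x=f(x)$ is uniformly continuous, $\dot x\to0$. The omega-limit set therefore consists of zeros of $f$, and by part 1 it is a single point. ∎

## 4 Networks with One Inhibitor

Put $\kappa_N:=\cos^N(\pi/N)$ for $N\geq2$. A *chain of $N$ steps* is a sequence $y_0,\ldots,y_N$ with $y_j\in B(y_{j-1})$ for each $j$. A chain can be lengthened by repeating a vector. The following is the angle argument of [12].

**Lemma 4.1** If a chain of $N\geq2$ steps leads from a unit vector $y_0$ to $-ry_0$, where $r>0$, then $r\le\kappa_N$.

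*Proof.* All the $y_j$ are nonzero. The angle $\alpha_j$ between $y_{j-1}$ and $y_j$ is less than $\pi/2$, and $\|y_j\|\le\|y_{j-1}\|\cos\alpha_j$. The triangle inequality for angles gives $\sum\alpha_j\geq\pi$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$, we get $r\le\prod\cos\alpha_j\le\kappa_N$. ∎

For a ring, this already gives property (D) under the secant condition. For general wiring, a species is a convex combination of points from several balls, and reaching it may take two steps. The next lemma shows that the bound corresponding to one step per species nevertheless holds. The restriction $k\neq j$ is essential.

**Lemma 4.2** Let $N\geq2$ and $0<\vartheta<1$. Let $z_0,\ldots,z_N$ be vectors in a Euclidean space, with $\|z_0\|=1$ and $z_N=-rz_0$ for some $r>0$. Suppose that $z_N\in B(z_m)$ for some $m<N$, and that

$$z_j\in\vartheta\cdot\operatorname{conv}\bigcup_{k\neq j}B(z_k),\qquad 1\le j<N .$$

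Then $r\le\kappa_N$.

*Proof. Step 1: reduction to the plane.* We may assume that the dimension is at least two. Let $r_k=\|z_k\|$, and let $\theta_k\in[0,\pi]$ be the angle between $z_k$ and $z_0$ (any value if $z_k=0$). Define

$$c_k(\phi):=r_k\cos(\phi-\theta_k),\qquad P_k(\phi):=r_k\cos^2\frac{\phi-\theta_k}{2}=\frac{c_k(\phi)+r_k}{2}.$$

Note that $c_k\le P_k\le r_k$.

Given $1\le j<N$, write $z_j=r_j(\cos\theta_j\,z_0+\sin\theta_j\,\nu)$ with $\nu$ a unit vector orthogonal to $z_0$. For $\phi\in[0,\pi]$, let $\xi=\cos\phi\,z_0+\sin\phi\,\nu$. Then $\langle\xi,z_j\rangle=c_j(\phi)$, and $\langle\xi,z_k\rangle\le c_k(\phi)$ for every $k$. From (4) and the hypotheses we obtain

$$c_j(\phi)\le\max_{k\ne j}P_k(\phi)\qquad(1\le j<N,\ \ 0\le\phi\le\pi),\tag{9}$$

$$r_N\le\max_{m<N}c_m(\pi).\tag{10}$$

From now on we use only these inequalities.

Inequality (9) is strict, because $\vartheta<1$ and $\max\{P_0,P_N\}>0$. Decrease $r_N$ by an arbitrarily small amount, so that (9) remains strict and (10) becomes strict. It suffices to bound the decreased value. After a small perturbation of the data with indices $1,\ldots,N-1$, and a relabeling, we may assume that all $r_k>0$ and

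$$0=\theta_0<\theta_1<\cdots<\theta_N=\pi .$$

*Step 2: maximizing the radii.* Apply (9) at $\phi=\theta_l$, or apply (10) if $l=N$. Since the angles are distinct, this shows:

$$\text{for each }l\geq1\text{ there is }k\neq l\text{ with }r_k>P_k(\theta_l)\geq r_l.\tag{11}$$

In particular, $r_0=1$ is strictly larger than all the other radii.

Fix the angles and $r_0$. Consider the tuples $(r_1,\ldots,r_N)$ that satisfy (9) and (10) and are componentwise at least as large as the present one. They form a compact set. Replace the radii by a tuple in this set with maximal sum. This does not decrease $r_N$, and (11) still holds.

Increasing one radius only relaxes the constraints on the others. By maximality, (10) is now an equality, and for each $1\le j<N$ equality holds in (9) at some $\phi_j$. Hence

$$P_j(\phi_j)\geq\max_{k\neq j}P_k(\phi_j)>0 .$$

We claim that

$$P_j\geq\min\{P_k,P_l\}\ \text{ on }[0,\pi],\qquad\text{whenever }k<j<l.\tag{12}$$

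On $[0,\pi]$, the function $\sqrt{P_k(\phi)}$ is the inner product of the planar vectors $\sqrt{r_k}\,e^{i\theta_k/2}$ and $e^{i\phi/2}$. Because of the order of the angles,

$$\sqrt{P_j}=a\sqrt{P_k}+b\sqrt{P_l}$$

for some constants $a,b>0$. Evaluating at $\phi_j$ gives $a+b\geq1$, which proves (12).

*Step 3: the radii decrease.* Let $1\le j<N$, and suppose that the maximum of $r_j,\ldots,r_N$ is attained at some $l>j$. Take $k$ from (11). Since $r_k>r_l$, we must have $k<j$. Then (12) gives

$$r_j>P_j(\theta_l)\geq\min\{P_k(\theta_l),P_l(\theta_l)\}=r_l,$$

a contradiction. Therefore $r_0>r_1>\cdots>r_N$.

*Step 4: each point is supported by its predecessor and a smaller disc.* Let $\zeta_k=r_ke^{i\theta_k}\in\mathbb C$. By (4), $P_k$ is the support function of the disc $B(\zeta_k)$. We claim that, for $1\le j<N$ and all real $\phi$,

$$c_j(\phi)\le\max\{P_{j-1}(\phi),\,r_{j+1}\}.\tag{13}$$

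Suppose that $c_j(\phi)>r_{j+1}$. By periodicity we may assume $|\phi-\theta_j|<\pi/2$. There are three cases.

- If $\phi\geq\pi$, equality in (10) gives $c_j(\phi)\le c_j(\pi)\le r_N\le r_{j+1}$. So this case does not occur.
- If $\phi\le0$, then $c_j(\phi)\le c_{j-1}(\phi)\le P_{j-1}(\phi)$, because $r_{j-1}>r_j$ and $\theta_{j-1}$ is closer to $\phi$.
- If $0<\phi<\pi$, then (9) gives $k\neq j$ with $P_k(\phi)\geq c_j(\phi)>r_{j+1}$. By Step 3, $k<j$. Either $k=j-1$, or (12) gives $P_{j-1}(\phi)\geq\min\{P_k(\phi),P_j(\phi)\}\geq c_j(\phi)$.

This proves (13). It says that $\zeta_j$ lies in the convex hull of $B(\zeta_{j-1})$ and the disc of radius $r_{j+1}$ about the origin. Thus

$$\zeta_j=\varepsilon_jy_j+(1-\varepsilon_j)y_j',\qquad y_j\in B(\zeta_{j-1}),\qquad |y_j'|\le r_{j+1},$$

with $\varepsilon_j\in[0,1]$. Since $r_j>r_{j+1}$, we have $\varepsilon_j>0$.

*Step 5: construction of a chain.* If $y\in B(\zeta_j)$ and $|y|\geq r_{j+1}$, then

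$$|y|^2\le\langle y,\zeta_j\rangle\le\varepsilon_j\langle y,y_j\rangle+(1-\varepsilon_j)|y|^2 .$$

Therefore, for $1\le j<N$,

$$y\in B(\zeta_j)\ \text{ and }\ |y|\geq r_{j+1}\quad\Longrightarrow\quad y\in B(y_j).\tag{14}$$

Taking $y=\zeta_j$ shows that $\zeta_j\in B(y_j)$, and so $|y_j|\geq r_j$. For $j\le N-2$ we may then take $y=y_{j+1}$, which gives $y_{j+1}\in B(y_j)$. Hence $\zeta_0,y_1,\ldots,y_{N-1}$ is a chain.

By (10), $\zeta_N\in B(\zeta_m)$ for some $m<N$, and $m\geq1$ because $c_0(\pi)<0$. If $m=N-1$, then (14) gives $\zeta_N\in B(y_{N-1})$, which completes a chain of $N$ steps. If $m\le N-2$, then

$$\zeta_0,\ y_1,\ \ldots,\ y_m,\ \zeta_m,\ \zeta_N$$

is a chain of at most $N$ steps. In both cases, Lemma 4.1 gives $r_N\le\kappa_N$. ∎

**Theorem 2** *Consider a single-inhibitor network with $n$ species and loop gain $\lambda$. Let $\chi=0$ if at most one link enters species $n$, and $\chi=1$ otherwise. Let $L\geq2$ be an integer bounding the length of every simple directed cycle that contains an inhibitory link. Suppose that*

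$$\lambda\,\cos^N(\pi/N)<1\tag{15}$$

*for one of the following choices of $N$:*

- *(a) $N=n+\chi$;*
- *(b) $N=L+\chi$, provided that the activating links form no directed cycle;*
- *(c) $N=2L$.*

*Then the network has property (D). Consequently, for every conforming vector field, all precompact solutions converge to the same locally exponentially stable equilibrium.*

*Proof.* Let $g=(I-\Gamma)^{-1}(\beta+\varepsilon\mathbf 1)$, where $\mathbf 1$ is the vector of ones and $\varepsilon>0$ is so small that $g_n\kappa_N<1$. All entries of $g$ are positive.

Introduce a vertex $0$, and regard the inhibitory links as leaving $0$ instead of $n$. Put

$$p_{jk}=\gamma^+_{jk}\,g_k/g_j\quad(k\geq1),\qquad p_{j0}=\beta_j/g_j .$$

Then $p_{jj}=0$, and $\sum_{k\geq0}p_{jk}\le\vartheta$ for some $\vartheta\in(0,1)$. Given a solution of (8), let $z_0=-w_n$ and $z_j=w_j/g_j$ for $j\geq1$. Then

$$z_j\in\sum_{k=0}^np_{jk}\,B(z_k),\qquad 1\le j\le n.\tag{16}$$

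Suppose that $z_j\neq0$ for some $j\geq1$. Taking the inner product of (16) with $z_j$, we find $k$ with $p_{jk}>0$ and $e\in B(z_k)$ such that $\langle z_j,e\rangle>\|z_j\|^2$. Thus

$$z_k,\ e,\ z_j\ \text{ is a chain, and }\ \|z_k\|>\|z_j\|.\tag{17}$$

Repeating this step, we move backward along a simple path, which must end at vertex $0$.

So if the solution of (8) is nonzero, then $z_0\neq0$. Normalize $\|z_0\|=1$. Then $z_n=-rz_0$ with $r=1/g_n>\kappa_N$. In each case we show that $r\le\kappa_N$, a contradiction.

(a) Every ball $B(z_k)$ contains the origin, so (16) implies the convex hull condition of Lemma 4.2. If $\chi=0$, it also implies $z_n\in B(z_m)$ for some $m<n$, and the lemma applies with $N=n$. If $\chi=1$, append $z_{n+1}:=z_n\in B(z_n)$ and apply the lemma with $N=n+1$.

(b) Let $C_d$ be the convex hull of the endpoints of all chains of $d$ steps from $z_0$. These sets increase with $d$, and contain the origin when $d\geq1$. For any convex combination, (4) gives

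$$B\Big(\sum t_ay_a\Big)\subseteq\sum t_aB(y_a).$$

Hence $B(z)\subseteq C_{d+1}$ whenever $z\in C_d$.

The graph on $0,\ldots,n$ is acyclic. By induction on (16), $z_j=0$ if no path leads from $0$ to $j$, and $z_j\in C_d$ if the longest such path has $d$ links. In particular, $z_n\in C_L$.

If $y$ ends a chain of $d\geq1$ steps and $r':=-\langle y,z_0\rangle>0$, then $-r'z_0\in B(y)$. Lemma 4.1 and convexity therefore give

$$-\langle z,z_0\rangle\le\kappa_{d+1}\qquad\text{for all }z\in C_d .$$

So $r\le\kappa_{L+1}$. If $\chi=0$, then $z_n\in B(z_m)$ with $z_m\in C_{L-1}$, and so $r\le-\langle z_m,z_0\rangle\le\kappa_L$.

(c) Starting from $j=n$, the step (17) produces a simple path from $0$ to $n$. It corresponds to a simple cycle through an inhibitory link, so it has at most $L$ links. We obtain a chain of at most $2L$ steps from $z_0$ to $z_n$, and Lemma 4.1 applies.

The last assertion follows from Theorem 1. ∎

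**Remark 4.3** For $\chi=0$, the constants in (a) and (b) cannot be improved. For $n\geq3$, the linear ring

$$\dot x_1=-x_1-\lambda x_n,\qquad \dot x_j=-x_j+x_{j-1}\quad(2\le j\le n)$$

has characteristic equation $(s+1)^n=-\lambda$. It has nonconstant periodic solutions at $\lambda=\sec^n(\pi/n)$. Thus, among single-inhibitor networks of $n$ species with $\chi=0$, no wiring and no conforming kinetics can sustain oscillations or chaos at a lower loop gain than the linear ring.

For $\chi=1$ we do not know whether $n+1$ can be replaced by $n$ in (a). Section 5.3 shows that $\chi$ cannot be dropped from (b). Arbitrary delays cannot be allowed, since the ring above is unstable for some delay as soon as $\lambda>1$. □

## 5 Examples

### 5.1 MAPK Cascades with Double Phosphorylation

The cascade analyzed in [11] has one equation per level. In Kholodenko's full model [8], the second and third kinases are phosphorylated twice. Let $x_1$ be the active fraction of the first kinase. For the other two, let $x_2,x_4$ be the fractions phosphorylated at least once, and $x_3,x_5$ the fractions phosphorylated twice. The equations have the form

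$$\begin{aligned}
\dot x_1&=\psi(x_5)\,a_1(1-x_1)-d_1(x_1),\\
\dot x_2&=x_1\,a_2(1-x_2)-d_2(x_2-x_3),\\
\dot x_3&=x_1\,a_3(x_2-x_3)-d_3(x_3),\\
\dot x_4&=x_3\,a_4(1-x_4)-d_4(x_4-x_5),\\
\dot x_5&=x_3\,a_5(x_4-x_5)-d_5(x_5).
\end{aligned}$$

Here $\psi$ is a positive nonincreasing $\mathcal C^1$ function. The $a_j$ and $d_j$ are $\mathcal C^1$ functions that vanish at zero and have positive derivatives, such as Michaelis–Menten rates. The set

$$\mathcal X=\{x\in[0,1]^5\mid x_3\le x_2,\ x_5\le x_4\}$$

is compact, convex and forward invariant. These equations are neither cyclic nor tridiagonal, and they are not of the form (3).

Let $\gamma_{jk}$ be the maximum of $|\partial_kf_j/\partial_jf_j|$ on $\mathcal X$. After $x_1$ is replaced by $-x_1$, the only inhibitory links leave species 1, and its only regulator is species 5. The activating cycles are $2\leftrightarrow3$ and $4\leftrightarrow5$. We have

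$$\gamma_{23}=\max_{\mathcal X}\frac{d_2'}{x_1a_2'+d_2'}\le1,\qquad \gamma_{32}=\max_{\mathcal X}\frac{x_1a_3'}{x_1a_3'+d_3'}<1,$$

and similarly for the last level. So the spectral radius condition holds automatically.

By Theorem 2(a), with species 1 as the inhibitor, *the cascade has a globally asymptotically stable equilibrium whenever*

$$\gamma_{15}\cdot\frac{\gamma_{31}+\gamma_{32}\gamma_{21}}{1-\gamma_{32}\gamma_{23}}\cdot\frac{\gamma_{53}+\gamma_{54}\gamma_{43}}{1-\gamma_{54}\gamma_{45}}\;<\;\sec^5(\pi/5)\approx2.885 .$$

The small-gain argument with the same gains requires the left side to be less than one. As with the relative gains of [11, §2.1], the maxima may be taken over any compact convex subset of $\mathcal X$ in which every solution eventually remains.

### 5.2 Gene Networks

Consider the equations

$$\dot p_j=F_j(p)-a_jp_j,\qquad a_j>0,$$

on the positive orthant, where each $F_j$ is $\mathcal C^1$ and lies between two positive constants. Suppose that the logarithmic sensitivities $h_{jk}=\partial\log F_j/\partial\log p_k$ satisfy

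$$h_{jj}\le0,\qquad -\gamma^-_{jk}\le h_{jk}\le\gamma^+_{jk}\quad(k\neq j).$$

For Hill-type regulation, such bounds are supplied by the Hill exponents. In the coordinates $x_j=\log p_j$ we have $f_j=F_j/p_j-a_j$, so $\partial_jf_j<0$ and

$$\frac{\partial_kf_j}{|\partial_jf_j|}=\frac{h_{jk}}{1-h_{jj}} .$$

Thus $f$ conforms on $\mathbb R^n$, and all solutions are precompact. Theorems 1 and 2 then give conditions for global stability that involve neither the rate constants nor the binding thresholds.

For instance, suppose that there is one repressor, that it has one regulator, and that every simple directed cycle contains a repression and has at most three links. Then $\lambda$ is the sum, over these cycles, of the products of the absolute gains. The condition $\lambda<8$ implies global stability, whatever the number of genes and however their promoters combine their inputs.

### 5.3 An Oscillation Caused by Branching

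One might expect stability of all conforming *linear* systems to be sufficient. It is not. Write $m=(x_1+x_2)/2$, $d=(x_1-x_2)/2$ and $y=x_3$, and consider

$$\dot y=m-\varepsilon(y+md^2),\qquad \dot m=-y-\varepsilon m,\qquad \dot d=\tfrac1{10}(2y^2-1)-\varepsilon d$$

on $\mathcal X=\{|y|\le2,\ |m|\le2,\ |d|\le50\}$. For small $\varepsilon>0$, the Jacobian in the coordinates $x$ has the sign pattern

$$\begin{pmatrix}-&0&-\\0&-&-\\+&+&-\end{pmatrix}$$

throughout $\mathcal X$. Every matrix with this pattern is Hurwitz, since a diagonal quadratic form can be chosen to cancel the cross terms. The same holds, by block triangularity, if some off-diagonal entries vanish. The system conforms to a single-inhibitor network with acyclic activating links, $L=2$ and $\chi=1$.

Nevertheless, it has a periodic solution. For $\varepsilon=0$, the solution through $(y,m,d)=(A,0,c)$ is

$$y=A\cos t,\qquad m=-A\sin t,\qquad d=c+\tfrac1{10}(A^2-1)t+\tfrac1{20}A^2\sin2t .$$

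For $A$ near one, it returns transversally to the half-plane $\{m=0,\ y>0\}$ at time $2\pi$. Since

$$\tfrac{d}{dt}(y^2+m^2)=-2\varepsilon\,(y^2+m^2+ymd^2),$$

a nearby solution is periodic if both of the following integrals, taken up to the return time, vanish:

$$G_1=\int(y^2+m^2+ymd^2)\,dt,\qquad G_2=\int\dot d\,dt .$$

These are smooth functions of $(A,c,\varepsilon)$, and

$$G_1(1,c,0)=2\pi-\frac{\pi c}{20},\qquad G_2(A,c,0)=\frac\pi5\,(A^2-1).$$

They vanish at $(1,40,0)$, where their Jacobian with respect to $(A,c)$ is invertible. The implicit function theorem gives a nonconstant periodic solution in $\mathcal X$ for every small $\varepsilon>0$.

Since $\kappa_2=0$, Theorem 2(b) with $N=L$ would exclude this oscillation at every gain. So the term $\chi$ is needed there.
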